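# How Hard Is It to Decide When to Launch Inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

An action-chunking controller with one inference worker must decide when to call its action generator. Recent work casts this decision as a semi-MDP and bounds the error of fitted Q-iteration. We study the computation needed to make that error small, for known tabular dynamics and i.i.d. delays. The answer depends on the *commitment depth* $d$, which measures how many calls can plausibly return within one protected prefix of length $p$. For frozen generators that read the buffer only through a finite context, such as a predicted state, we give a near-optimal planner whose running time is exponential only in the depth. On instances of size polynomial in $p$, its time $p^{O(d)}$ is optimal under randomized ETH for every regular family of delay laws, meaning that the depth is unbounded, subpolynomial and varies gradually with $p$. For deterministic, buffer-independent generators and few states, the exponent is asymptotically $d$ under randomized SETH. Scaled up in $p$, the delay families of that work separate under ETH: timing takes polynomial time for constant, binomial and reversed geometric delays, $p^{\Theta(\log p/\log\log p)}$ time for uniform delays, and exponential time for geometric delays.

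## 1 Introduction

Generative robot policies often take several control steps to produce a chunk of actions. Meanwhile, the robot executes actions from a buffer. To make the handover predictable, the executor can protect the first $p$ entries after each launch, so that the new chunk replaces only later entries (Black et al., 2025a;b).

Anonymous (2027) shows that launch times matter even when the generator $\pi_{\rm chunk}$ is frozen. That paper learns a meta policy $\pi_{\rm meta}$, which chooses between waiting and launching, by fitted Q-iteration. Its analysis bounds the loss against the best meta policy by a term $\mathcal B_{\rm est}$ that depends on the critic class and on data coverage.

This leaves open whether the loss can be made small at a reasonable cost. The meta action is binary, but the meta state includes the buffer, which has exponentially many possible contents. The difficulty is present even when the physical system is small and completely known. We therefore ask:

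*How much computation does near-optimal launch timing require, and how does the answer depend on the latency?*

Only a few past chunks can still affect the future: the one being executed, and those whose protected prefixes have not expired. A planner needs to track only these. Conversely, the launch time of each such chunk can carry almost $\log_2p$ bits, all committed before the environment checks any of them. Our upper and lower bounds come from these two observations, and they meet. The contributions are as follows.

- We construct MDPs in which good timing requires solving a satisfiability problem, although the generator always returns the same chunk (Section 4). The optimal value is close to the horizon $H$ if the formula is satisfiable and is a small fraction of $H$ otherwise.

- We give a planner for known tabular dynamics and generators with a finite context. Under the standard exponential time hypotheses, its exponent has the optimal order for every regular family of delay laws. Its leading constant is also optimal for deterministic, buffer-independent generators with few states (Section 5).

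- We classify the scaled-up delay families of Anonymous (2027). We also show that timing becomes hard at depth one if the generator is an arbitrary black box, or if it is optimized jointly with the timing (Section 6).

## 2 Related Work

**Inference timing for action chunking.** We use the model of Anonymous (2027). Other recent work triggers inference on observed change (Wu et al., 2026), learns execution horizons (Zhao et al., 2026), or analyzes reaction time under periodic calls (Lu et al., 2026). We know of no published complexity bound for launch timing in terms of the delay law.

**Planning under delay.** The closest result is the NP-hardness of planning in constant-delay MDPs (Walsh et al., 2007; see also Chen et al., 2024). Klein & Zimmermann (2016) and Fränzle et al. (2025) classify related delayed games. In those models the controller commits a freely chosen action at every step. Our exponential bound for geometric delays is close to that setting. Our main results concern a controller that chooses only launch times and can fit few launches into the delay window.

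**Techniques.** Checking a committed assignment against a random clause comes from the hardness of unobserved MDPs (Papadimitriou & Tsitsiklis, 1987). Conveying information through the timing of jobs is the subject of Anantharam & Verdú (1996). Our planner uses sampled Bellman backups, as in Rust (1997) and Kearns et al. (2002). What we add is the commitment depth and the proof that it controls both bounds.

## 3 Launch Timing as a Planning Problem

The physical MDP has $S$ states, a finite action set $\mathcal A$, horizon $H$, kernels $P_h$, and rewards $r_h\in[0,1]$. At time $h$ it executes the buffer entry $B_h[h]$.

**Interaction protocol.** When no inference is pending, the controller waits or launches. A launch at time $h$ draws a chunk $z[h],\dots,z[h+L-1]$ and an independent delay $\Delta\sim q$. On returning at time $h+\Delta$, the chunk overwrites entries
$$h+\max\{p,\Delta\},\ \dots,\ h+L-1 .$$
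Returns are processed before execution. The next decision occurs after one step for a wait, and after $D=\max\{1,\Delta\}$ steps for a launch. Delays are i.i.d., as in the experiments of Anonymous (2027).

Write $b=B_h[h..h+L-1]$, padded beyond the horizon. Our upper bounds allow any efficiently computable, nonempty set of feasible meta actions at $(h,s,b)$, with an empty buffer entry treated as one more action. Our lower bounds use a full initial buffer and no feasibility constraints.

**Definition 1 (Factored generator).** A generator is *factored* with finite context set $\mathcal C$ if the writable part $z[h+p..h+L-1]$ has law
$$\sum_{c\in\mathcal C}w_h(c\mid s,b)\,\nu_{h,c},$$
where the probabilities $w_h$ can be computed, and the laws $\nu_{h,c}$ sampled, in polynomial time.

Three natural classes are factored with $|\mathcal C|=S$.

1. Generators that ignore the buffer use $c=s$.
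2. Generators that simulate the protected prefix and plan from the resulting state use that state as $c$.
3. Exact rollouts of a Markov expert conditioned on the protected prefix, an idealization of Training-Time RTC, use the expert's state at time $h+p$. The weights are its posterior, computed by forward filtering. Prefixes of probability zero may be given any fixed weights.

**Planners.** The size $n$ of an instance is the length of its explicit description (MDP tables, delay law and initial buffer) plus $L+p+|\mathcal C|$. Let $V^\dagger$ be the optimal value for the frozen generator. An *$\eta$-planner* is a randomized algorithm that, with probability at least $2/3$, returns a meta policy of value at least $V^\dagger-\eta H$. Its time includes evaluating that policy for one episode.

**Commitment depth.** For independent copies $D_1,D_2,\dots$ of $D$, define
$$F_j=\Pr(D_1+\dots+D_j<p),\qquad d(\alpha)=\min\{j\ge1:F_j\le\alpha\}.$$
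Thus $F_j$ is the probability that $j$ back-to-back calls all return before the first one's protection expires. An episode contains about $H/p$ protection windows, so the relevant level is $\alpha\approx p/H$.

**Hypotheses.** We use the randomized forms of two standard hypotheses (Impagliazzo & Paturi, 2001; Calabro et al., 2009). Both concern bounded-error algorithms on formulas with $N$ variables.

- **ETH:** for some $\delta>0$, 3-SAT cannot be decided in time $O(2^{\delta N})$.
- **SETH:** for every $\delta>0$, there is a clause width $\omega$ such that $\omega$-SAT cannot be decided in time $O(2^{(1-\delta)N})$.

## 4 Why Protection Makes Timing Hard

The *pulse generator* uses actions $\{0,1\}$. Whatever the state and buffer, a launch at time $h$ returns $z[h+p]=1$ and zeros elsewhere.

**Proposition 1 (Launch times can encode an assignment).** *Let $L>p\ge1$ and let $q$ be supported on $\{0,\dots,p\}$. Suppose that integers $g,\ell\ge1$ satisfy*
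$$\beta:=\Pr\big(D_1+\dots+D_{g-1}+g2^\ell\le p\big)>0 .$$
*Let $\Phi$ be a CNF formula with at most $g\ell$ variables and $\mu$ clauses. Fix $\varepsilon\in(0,1/2)$ and put $k=\lceil\mu\ln(1/\varepsilon)\rceil$. For every $H\ge 2pk/(\beta\varepsilon)$, one can construct in time $\mathrm{poly}(H,|\Phi|)$ an MDP with two actions and $O(\mu gk)$ states such that, under the pulse generator,*
$$V^\dagger\ge(1-\varepsilon)H\ \text{ if }\Phi\text{ is satisfiable},\qquad V^\dagger\le\varepsilon H\ \text{ otherwise}.$$

The proof is in Appendix A. The controller tries to place $g$ launches in a window of $p$ steps. Their offsets modulo $2^\ell$ spell an assignment. The environment then draws a clause and checks it as the pulses are executed. Protection prevents any correction after the clause appears. Attempts spoiled by long delays are ignored, so even a rare run of short delays can determine the value of a long episode.

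Appendix A also gives a variant in which the generator is the exact rollout of an *optimal* instantaneous expert. It uses one more action and $L$ times as many states. Hardness therefore persists when the imitation term $\mathcal B_{\rm imit}$ of Anonymous (2027) is zero.

## 5 Computing a Meta-Control Policy

Section 5.1 gives the planner, and Section 5.2 shows that Proposition 1 matches its running time.

### 5.1 Depth-Limited Planning

Extend a decision state to $y=(h,s,b,\Lambda)$, where $\Lambda$ is the set of launch times in the open interval $(h-p,h)$. Given a level $j$, call $y$ *crowded* if $|\Lambda|\ge j$. Write $R$ for the reward collected before the next decision state $y'$.

> **Algorithm 1: Depth-limited sampled planning**
>
> **Require:** level $j$ and sample size $m$.
>
> 1. For each $(h,c)$, draw $m$ samples from $\nu_{h,c}$. Let $\widehat\nu_{h,c}$ be their empirical law.
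> 2. Set $\widehat W(y)=0$ if $h>H$ or $y$ is crowded. Otherwise, over feasible $u$, define
> $$\widehat Q(y,u)=\widehat{\mathbb E}\big[R+\widehat W(y')\mid y,u\big],\qquad \widehat W(y)=\max_u\widehat Q(y,u).$$
> Here $\widehat{\mathbb E}$ replaces $\nu$ by $\widehat\nu$ and keeps the true dynamics, delays and weights.
> 3. At each decision, evaluate $\widehat Q$ at the observed state by memoized recursion and act greedily. At a crowded state, take any feasible action.

The recursion is defined for every buffer, including buffers whose chunks are absent from the stored samples. Call $j$ *admissible* if
$$j\,\big\lceil H/\max\{p,1\}\big\rceil\,F_j\le\eta/4. \tag{1}$$

**Theorem 1 (Planning bound).** *Let the generator be factored, let $\eta\in(0,1)$, and let $j$ be admissible. For some $m=\mathrm{poly}(n,1/\eta)$, Algorithm 1 returns a policy of value at least $V^\dagger-\eta H$ with probability at least $1-2^{-n}$. Its time is*
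$$(1+p|\mathcal C|m)^{j-1}\,\mathrm{poly}(n,1/\eta).$$
*For a deterministic generator that ignores the buffer, the time is $(1+pS)^{j-1}\,\mathrm{poly}(n,1/\eta)$.*

The proof is in Appendix B.1. Whenever $p\le\Delta_{\min}$, the level $j=1$ is admissible and the time is polynomial. This includes an unprotected executor under any delay law. The time is also polynomial whenever $p/\max\{1,\Delta_{\min}\}$ is bounded, for any chunk length.

The guarantee of Anonymous (2027) does not give such a bound. Its completeness assumption requires the wait critic to approximate the backup of every bounded continuation. Consider the continuations $(H-1)\phi(B[2..L])$ at time 2, for all Boolean functions $\phi$. Waiting preserves the buffer, so their backups are pairwise $H-1$ apart in the supremum norm over meta states. If the approximation error and covering radius sum to less than $(H-1)/2$, the log covering number is therefore at least $|\mathcal A|^{L-1}\ln2$.

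### 5.2 A Matching Lower Bound

Let $(q_p)$ be a family of delay laws, with $q_p$ supported on $\{0,\dots,p\}$ and with rational probabilities computable in time $\mathrm{poly}(p)$. Fix a rational $\lambda>0$, and let $d_p=d(p^{-\lambda})$ be the depth of $q_p$. Call the family *regular* if
$$d_p\to\infty,\qquad d_p=p^{o(1)},\qquad d_{p+1}/d_p\to1 .$$
No condition is placed on the shape of the laws.

**Theorem 2 (The depth is the exponent).** *Fix $\eta,\gamma\in(0,1)$ and a regular family. Consider instances with protection $p$, delay law $q_p$, horizon $H\le p^{1+\lambda}$, and size $p^{O(1)}$.*

1. *Factored generators admit an $\eta$-planner with time $p^{O(d_p)}$. Deterministic, buffer-independent generators with $S\le p^\gamma$ admit one with time $p^{(1+\gamma+o(1))d_p}$.*
2. *Under ETH, no $\eta$-planner has time $p^{o(d_p)}$. Under SETH, none has time $p^{(1-\gamma)d_p}$. Both statements hold already for the pulse generator with two actions, $L=p+1$, and $S\le p^\gamma$.*

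The proof is in Appendix B.2. Since $\gamma$ is arbitrary, the leading constant is 1 for deterministic, buffer-independent generators with few states. The lower bound holds for every fixed $\eta<1$, so it applies even to planners allowed to lose $0.99H$.

Any implementation of fitted Q-iteration that simulates its data, fits its critics and achieves loss $\eta H$ is an $\eta$-planner. Theorem 2 therefore limits how cheaply $\mathcal B_{\rm est}$ can be made small, for every choice of behavior policy, critic class and regression method.

## 6 Consequences and Limits

### 6.1 The Kinetix Delay Families

Anonymous (2027) evaluates constant delays with $p=\Delta$, and four random laws on $\{0,1,2,3\}$ with $p=3$. Table 1 extends these laws to general $p$. The four random laws of that paper are its members at $p=3$.

**Corollary 1.** *For fixed $\eta\in(0,1)$, factored generators and instances of size $p^{O(1)}$, the bounds in Table 1 hold. The Uniform family is regular, with $d_p=(\lambda+o(1))\ln p/\ln\ln p$.*

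**Table 1:** Time needed for near-optimal launch timing.

| Family | $\Pr(\Delta=i)$, $0\le i\le p$ | Algorithm 1 | Excluded under ETH |
|---|---|---|---|
| Point | $\mathbf 1\{i=p\}$ | $p^{O(1)}$ | – |
| RevGeo | $\propto2^{i}$ | $p^{O(1)}$ | – |
| Binom | $\binom pi2^{-p}$ | $p^{O(1)}$ | – |
| Uniform | $1/(p+1)$ | $p^{O(\log p/\log\log p)}$ | $p^{o(\log p/\log\log p)}$ |
| Geo | $\propto2^{-i}$ | $2^{O(p\log p)}$ | $2^{o(p)}$ |

The proof is in Appendix C.1. Uniform and Binom have the same support and mean, yet their complexities differ. The fastest family, Geo, is the hardest to schedule, because it lets the most chunks queue behind the protected prefix.

### 6.2 Both Restrictions on the Generator Are Needed

Theorem 1 assumes that the generator is factored and frozen. The following results show that neither assumption can be dropped, even when $F_1=0$. The first is unconditional.

**Proposition 2 (Black-box prefix conditioning).** *Let $\Delta\equiv p\ge1$ and $L=3p$. There is an MDP with two states and three actions, and a family of deterministic generators reading only the time and the protected prefix, with two properties. Every generator has $V^\dagger\ge H-2p^2-1$. Any algorithm making at most $T$ black-box generator queries, besides the launches of the episode, has expected value at most $H(T+H)/(2^p-1)$ for some generator in the family.*

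Let $V^\star$ be the optimal value over both generators and meta policies. This is the benchmark in Theorem 1 of Anonymous (2027).

**Proposition 3 (Joint design).** *Fix $\varepsilon\in(0,1/2)$. With $\Delta\equiv p=2$, four actions, and $L$ part of the input, it is NP-hard to distinguish $V^\star\ge(1-\varepsilon)H$ from $V^\star\le\varepsilon H$.*

The proofs are in Appendices C.2 and C.3. For comparison, the best generator for immediate launching at $\Delta\equiv p=2$ can be found in polynomial time, by dynamic programming over $(h,s,B[h],B[h+1])$. The option to wait is what makes joint design hard.

## 7 Conclusion

For known tabular dynamics and factored generators, the cost of launch timing is controlled by the number of chunks that can queue behind the protected prefix. For regular delay families, this number is the exponent of the running time up to a constant factor under ETH. It is asymptotically the exact exponent under SETH for deterministic, buffer-independent generators with few states.

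These are worst-case bounds as $p$ grows, and they do not show that the Kinetix tasks with $p\le3$ are hard. We leave open the leading constant for stochastic generators and the logarithmic gap in the exponent for Geo.

## A Proof for Section 4

*Proof of Proposition 1.* Put $M=2^\ell$. Split the variables into $g$ groups of $\ell$, adding unused variables if necessary. Identify an assignment to one group with an element of $\{0,\dots,M-1\}$.

Fill the initial buffer with zeros. Since $\Delta\le p$, a launch at time $h$ writes from $h+p$ onward. Hence
$$a_t=1\quad\Longleftrightarrow\quad\text{a launch occurred at time }t-p. \tag{2}$$

**Construction.** Divide time into rounds with offsets $0,\dots,2p-1$.

- Actions at offsets $0,\dots,p-1$ are ignored.
- The transition into offset $p$ draws a uniformly random clause.
- The remaining actions are read. For $i\le g$, if the $i$-th action equal to 1 occurs at offset $p+t$, then group $i$ receives the value $t\bmod M$.
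- A round with fewer than $g$ such actions has no effect. Any other round is *complete*. A complete round is a *pass* if its assignment satisfies the clause, and otherwise ends in an absorbing dead state.

The $k$-th pass leads to an absorbing goal state. The reward is 1 at the goal and 0 elsewhere.

The state stores the number of passes, the clause, the number of groups read, and whether the clause is already satisfied. The offset is determined by time. Thus $O(\mu gk)$ states suffice, and the tables can be written in the stated time.

**Satisfiable case.** Let $v_1,\dots,v_g$ be the group values of a satisfying assignment. In each round, make launch $i$ at the first available offset $u_i$ congruent to $v_i$ modulo $M$. Abandon the round if this offset would be at least $p$. Every call returns within its round.

We have $u_1\le M-1$ and $u_{i+1}\le u_i+D_i+M-1$. On the event defining $\beta$,
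$$u_g\le D_1+\dots+D_{g-1}+g(M-1)\le p-1 .$$
Each round is therefore complete with conditional probability at least $\beta$, and every complete round is a pass. If rounds are continued indefinitely, the number $G$ needed to reach the goal satisfies $\mathbb EG\le k/\beta$. So
$$V^\dagger\ge H-2p\,\mathbb EG\ge(1-\varepsilon)H .$$

**Unsatisfiable case.** Fix any policy. By (2), both the completeness of a round and its assignment are determined before its clause is drawn. Each complete round is thus a pass with conditional probability at most $1-1/\mu$. Reaching the goal requires the first $k$ complete rounds to be passes. This has probability at most $(1-1/\mu)^k\le\varepsilon$, so $V^\dagger\le\varepsilon H$. ∎

**Variant with an optimal expert.** Add an action $\mathsf{key}$. Let $e_0,\dots,e_{L-1}$ consist of $p$ copies of $\mathsf{key}$, then a 1, then zeros. Add to the state a counter $i$, initially 0. Playing $e_i$ gives reward 1 and advances the counter modulo $L$. Any other action resets the counter and gives the original reward. The original state components treat $\mathsf{key}$ as 0.

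The expert that plays $e_i$ earns 1 at every step and is therefore optimal. Its rollout from counter 0 is $e$, whose writable part is the pulse. Since $\mathsf{key}$ appears only in protected positions, the delayed system never executes it, and the counter stays at 0. Both value bounds are unchanged.

## B Proofs for Section 5

### B.1 Proof of Theorem 1

Let $W$ and $Q$ solve the recursion of Algorithm 1 with the true laws $\nu$. The extended state is Markov, because entries beyond $b$ still hold their initial values. Hence $W$ is the optimal value of the process stopped at its first crowded state. Let $y_1$ be the initial state.

**• Truncation error.** If $p=0$, no state is crowded and $W(y_1)=V^\dagger$. Suppose $p\ge1$, and fix a policy. Draw $D_1,D_2,\dots$ in advance and use $D_i$ for launch $i$. Whether and when launch $i$ occurs is independent of $(D_i,D_{i+1},\dots)$.

At a crowded decision time $h$, there are $j$ consecutive launches that started after $h-p$ and finished by $h$. Their holding times sum to less than $p$. If $K$ is the number of launches, a union bound over the first of these $j$ launches gives
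$$\Pr(\text{some decision state is crowded})\le F_j\,\mathbb EK .$$

A fixed window of $p$ steps contains more than $i$ launches with probability at most $F_i$, where $F_0=1$. Splitting a sum into blocks gives $F_{aj+i}\le F_j^a$ for all $a,i\ge0$. Also $F_j\le1/2$ by (1). Therefore
$$\mathbb EK\le\lceil H/p\rceil\sum_{i\ge0}F_i\le2j\lceil H/p\rceil .$$
By (1), crowding has probability at most $\eta/2$. Applying this to an optimal policy yields
$$W(y_1)\ge V^\dagger-\eta H/2. \tag{3}$$

**• Sampling error.** The set $\mathcal Y$ of extended states has size at most $HS|\mathcal A|^L2^p$. For $y\in\mathcal Y$, define
$$f_y(z)=\mathbb E\big[R+W(y')\mid y,\ \mathsf{launch},\ z\big]\in[0,H].$$
These functions do not depend on the samples. Set
$$\xi=\frac{\eta}{8H},\qquad m=\Big\lceil32H^4\eta^{-2}\ln\big(2^{n+1}|\mathcal Y||\mathcal C|\big)\Big\rceil=\mathrm{poly}(n,1/\eta).$$
By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$,
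$$\Big|\int f_y\,d\widehat\nu_{h,c}-\int f_y\,d\nu_{h,c}\Big|\le\xi\qquad\text{for all }y=(h,s,b,\Lambda)\text{ and all }c .$$

Work on this event. Compute each backup to accuracy $\xi$, so that numbers have polynomial bit length. Averaging and maximizing do not increase the supremum error. Backward induction on $h$ therefore gives
$$|\widehat Q(y,u)-Q(y,u)|\le2(H-h+1)\xi .$$
The greedy action $\widehat u$ thus satisfies $W(y)-Q(y,\widehat u)\le4H\xi$. Summing over at most $H$ decisions, the greedy policy earns at least
$$W(y_1)-4H^2\xi=W(y_1)-\eta H/2$$
in expectation before crowding. Later rewards are nonnegative, so (3) proves the value bound.

**• Running time.** Start the recursion at an arbitrary state $y$, and consider an uncrowded state $y'$ that it reaches at time $h'$. We claim that $y'$ is determined by $y$, the pair $(h',s')$, and the times and sampled chunks of the following launches made since $y$:

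- those in $(h'-p,h')$, of which there are at most $j-1$;
- the latest one at a time $u\le h'-p$, if there is one.

A launch of the first kind has returned before its protection expires. It writes from offset $p$, whatever its delay was. The launch of the second kind has also returned, and has overwritten all of $[h',u+L-1]$. This interval contains every entry at or after $h'$ written by an earlier launch. The listed data therefore determine the buffer window and $\Lambda'$, which proves the claim.

Each launch returns one of $|\mathcal C|m$ stored chunks. So the recursion expands at most
$$HS\,(1+H|\mathcal C|m)\,(1+p|\mathcal C|m)^{j-1}$$
states. Each backup takes polynomial time, by propagating the physical state distribution for each chunk and delay. There are at most $H$ decisions in an episode, which gives the stated time.

For a deterministic, buffer-independent generator, take the physical state as the context. Each $\nu_{h,c}$ is then a point mass, and $m=1$ is exact. ∎

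### B.2 Proof of Theorem 2

We need two facts that hold for every delay law.

**Lemma 1.** *(a) The sequence $F_j^{1/j}$ is nonincreasing. (b) If $2^\ell\le p/g^2$, then*
$$\Pr\big(D_1+\dots+D_{g-1}+g2^\ell\le p\big)\ge F_g/g .$$

*Proof.* For (a), we use the following case of the inequality of Finner (1992). If nonnegative functions $f_i$ depend on subsets of a collection of independent variables, and each variable belongs to exactly $j$ of the subsets, then
$$\mathbb E\prod_if_i\le\prod_i\big(\mathbb Ef_i^{\,j}\big)^{1/j}.$$
Take the variables $D_1,\dots,D_{j+1}$. Let $f_i$ indicate that their sum without $D_i$ is below $p$. If the full sum is below $p$, every $f_i$ equals 1. Hence $F_{j+1}\le F_j^{(j+1)/j}$.

For (b), condition on $D_1+\dots+D_g<p$. By symmetry, $D_g$ is a largest term with probability at least $1/g$. In that case
$$D_1+\dots+D_{g-1}\le p-p/g\le p-g2^\ell .\qquad∎$$

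**• Upper bounds.** Fix $\theta>0$ and let $j=\lceil(1+\theta)d_p\rceil$. Lemma 1(a) gives $F_j\le p^{-\lambda(1+\theta)}$. Since $j=p^{o(1)}$,
$$j\lceil H/p\rceil F_j\le2j\,p^{-\lambda\theta}\to0 .$$
As $\theta$ is arbitrary, the smallest admissible level is at most $(1+o(1))d_p$. Both bounds now follow from Theorem 1. Its polynomial factor is $p^{o(d_p)}$, because $d_p\to\infty$.

**• Encoding capacity.** Fix a rational $\theta\in(0,\gamma/2]$. For large $p$, set
$$g=\lfloor(1-\theta)(d_p-1)\rfloor,\qquad\ell=\lfloor\log_2(p/g^2)\rfloor,\qquad N_p=g\ell .$$
By the definition of depth, $F_{d_p-1}>p^{-\lambda}$. Lemma 1(a) then gives $F_g\ge p^{-\lambda(1-\theta)}$. By Lemma 1(b), the probability in Proposition 1 satisfies
$$\beta\ge p^{-\lambda(1-\theta)}/g. \tag{4}$$
Regularity gives $N_p=(1-\theta+o(1))\,d_p\log_2p$ and $N_p/N_{p-1}\to1$.

**• Reduction.** Fix a width $\omega$, and let $\Phi$ be an $\omega$-CNF formula with $N$ variables, for large $N$. After removing duplicates, it has $\mu\le(2N+1)^\omega$ clauses. Choose the least $p$, beyond a fixed starting value, with $N_p\ge N$. Then $N_{p-1}<N\le N_p$, so
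$$N=(1-\theta+o(1))\,d_p\log_2p. \tag{5}$$
Since $d_p\to\infty$, we have $p=2^{o(N)}$, and $p$ can be found in time $2^{o(N)}$. Since $d_p=p^{o(1)}$, each of $N$, $\mu$ and $g$ is $p^{o(1)}$.

Apply Proposition 1 with $\varepsilon=(1-\eta)/3$, $L=p+1$, and $H=\lfloor p^{1+\lambda}\rfloor$. The horizon is large enough, because (4) gives
$$\frac{2pk}{\beta\varepsilon}\le p^{1+\lambda(1-\theta)+o(1)} .$$
The instance has $p^{o(1)}\le p^\gamma$ states and size $p^{O(1)}$.

Run an $\eta$-planner on this instance. If $\Phi$ is satisfiable, then with probability at least $2/3$ the returned policy has value at least $(1-\varepsilon-\eta)H=2\varepsilon H$. If $\Phi$ is unsatisfiable, every policy has value at most $\varepsilon H$. A constant number of planner runs and simulated episodes distinguishes these cases with bounded error.

By (5), a planner with time $p^{o(d_p)}$ decides 3-SAT in time $2^{o(N)}$, contradicting ETH. A planner with time $p^{(1-\gamma)d_p}$ decides $\omega$-SAT in time
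$$2^{\left(\frac{1-\gamma}{1-\theta}+o(1)\right)N}\le2^{(1-\gamma/2+o(1))N}.$$
The saving $\gamma/2$ does not depend on $\omega$, contradicting SETH. ∎

## C Proofs for Section 6

### C.1 Proof of Corollary 1

**Point, Binom and RevGeo.** For Point, $F_1=0$. For Binom, Hoeffding's inequality gives $\Pr(\Delta\le p/4)\le e^{-p/8}$. For RevGeo, this probability is at most $2^{-3p/4}$. If four holding times sum to less than $p$, one of the delays is below $p/4$. Hence $F_4\le4e^{-p/8}$ for both laws. The level $j=4$ is admissible for large $p$, and Theorem 1 gives polynomial time.

**Uniform.** Let $1\le j<p$. Counting nonnegative integer vectors with sum at most $p-1$ gives
$$F_j\le\binom{p-1+j}{j}(p+1)^{-j}\le\frac{2^j}{j!}.$$
If every delay is at most $\lfloor(p-1)/j\rfloor$, the holding times sum to less than $p$. Hence
$$F_j\ge\Big(\frac{\lceil p/j\rceil}{p+1}\Big)^j\ge(2j)^{-j}.$$
Thus $\ln(1/F_j)=j\ln j+O(j)$, uniformly in $p$. It follows that $d_p=(\lambda+o(1))\ln p/\ln\ln p$. The family is regular, and Theorem 2 applies.

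**Geo.** Since $F_p=0$, Theorem 1 with $j=p$ gives time $2^{O(p\log p)}$. For the lower bound, note that $\mathbb ED\le1+\mathbb E\Delta\le2$. Given a 3-CNF formula with $N$ variables, take $p=6N$, $g=N$ and $\ell=1$. Markov's inequality gives
$$\beta=\Pr(D_1+\dots+D_{N-1}\le4N)\ge1/2 .$$
Proposition 1 produces an instance of size $p^{O(1)}$. By the simulation argument of Appendix B.2, a planner with time $2^{o(p)}$ contradicts ETH. ∎

### C.2 Proof of Proposition 2

The actions are $0$, $1$ and $\mathsf{open}$. The system stays in its initial state, with reward 0, until $\mathsf{open}$ is executed. It then earns 1 at every later step. The initial buffer is zero.

Index the generators by a nonzero word $v^\star\in\{0,1\}^{\mathbb Z_p}$. At a launch time $h$, the generator reads the word $v$ defined by $v_{t\bmod p}=B[t]$ for $h\le t<h+p$, treating $\mathsf{open}$ as 0. If $v=v^\star$, it writes $\mathsf{open}$ everywhere. Otherwise it flips the bit $v_{h\bmod p}$ and writes the resulting $v_{t\bmod p}$ at each $t\in[h+p,h+3p-1]$.

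A controller that knows $v^\star$ sets its nonzero bits one at a time, launching at the first available time with the required residue. Consecutive launches are between $p$ and $2p-1$ steps apart, so each reads the word written by the previous one. One further immediate launch writes $\mathsf{open}$. This action is executed by time
$$3p+(p-1)(2p-1)=2p^2+1,$$
which proves the bound on $V^\dagger$.

For the second claim, draw $v^\star$ uniformly. Couple the algorithm with a run in which the generator always flips and never opens. That run presents at most $T+H$ words to the generator, independently of $v^\star$. Unless one of them equals $v^\star$, the two runs coincide and earn nothing. The average value is therefore at most $H(T+H)/(2^p-1)$, and some $v^\star$ achieves at most the average. ∎

### C.3 Proof of Proposition 3

Let $\Phi$ be a 3-CNF formula with $N$ variables and $\mu$ clauses. An action is a pair $(x,\sigma)\in\{0,1\}\times\{\pm1\}$. Set $L=N+2$, and fill the initial buffer arbitrarily. Each round has offsets $0,\dots,N+4$ and contains two independent tests.

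- At offset 2, the state reveals a uniformly random clause. The $x$-components at offsets $2,\dots,N+1$ must form an assignment satisfying it.
- At a uniformly random offset $\tau\in\{3,\dots,N+2\}$, the state reveals a fair random sign. The $\sigma$-component at offset $\tau+2$ must equal it.

The offset $\tau$ is generated step by step from its conditional probabilities, so the state gives no advance notice. Failing either test leads to an absorbing dead state at the end of the round. Surviving $k=\lceil2N\mu\ln(1/\varepsilon)\rceil$ rounds leads to an absorbing goal. The reward is 1 at the goal and 0 elsewhere. With $H=\lceil k(N+5)/\varepsilon\rceil$, the instance has polynomial size.

**Satisfiable case.** The generator writes a fixed satisfying assignment at the appropriate offsets, together with the revealed sign if there is one. The controller launches at offsets $0$ and $\tau$, and the worker is free at both times. Every test is passed, so $V^\star\ge H-k(N+5)\ge(1-\varepsilon)H$.

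**Unsatisfiable case.** Fix a generator, a meta policy, their random bits, and the history before a round's clause is drawn. Let $x^0$ be the assignment that would be executed if no launch occurred at offsets $2,\dots,N+1$. With probability at least $1/\mu$, the drawn clause is not satisfied by $x^0$. Condition on such a clause, and consider the run in which no sign has appeared through offset $N+1$.

If that run has no launch at offsets $2,\dots,N+1$, the clause test fails whenever $\tau=N+2$. This has probability $1/N$.

Otherwise, let $u$ be its first launch in that range. With probability $1/N$ we have $\tau=u+1$, and the worker is busy when the sign appears. The next launch is at $\tau+1$ or later, so it cannot affect offset $\tau+2$. The action there is independent of the sign, and the test fails with probability $1/2$.

Each round is therefore fatal with conditional probability at least $1/(2N\mu)$. The goal is reached with probability at most $\varepsilon$, so $V^\star\le\varepsilon H$. ∎
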